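# Radius of Robust Feasibility Formulas for Convex Polynomial Constraints via a Positivstellensatz of Optimal Linear Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sum-of-squares formula for the radius of robust feasibility needs SOS-convex constraints, and it fails for general convex polynomials. We prove that every positive convex polynomial $P$ of fixed degree in $n$ variables satisfies $WP=1+\sigma$, where $W$ and $\sigma$ are sums of squares of degree $O(n)$, whatever the coefficients of $P$. This gives an exact formula of order $O(n)$ for the radius for all convex polynomial constraints of fixed degree, under both affine and nonnegative non-affine perturbations. The uncertainty sets are compact spectrahedra containing a ball of affine perturbations, and the radius is the feasibility threshold of an explicit one-parameter family of semidefinite programs. Linear order is necessary, already for one convex quartic constraint. In particular, in each fixed degree $d\ge4$, the worst-case degree of the multiplier in Hilbert's 17th problem for convex polynomials is $\Theta(n)$.

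**Keywords.** Robust optimization. Radius of robust feasibility. Convex polynomials. Sums of squares. Degree bounds.

## 1 Introduction

The radius of robust feasibility measures how far an uncertainty set can be enlarged before the robust counterpart of a program becomes infeasible; see the survey [11]. Goberna, Jeyakumar, Li and Linh [10] expressed it by a sum-of-squares program when the constraints are SOS-convex and only their affine parts are uncertain. For general convex polynomials and non-affine uncertainty they obtained an upper bound, and they asked for formulas covering non-affine data.

Their formula rests on the fact that a nonnegative SOS-convex polynomial is a sum of squares. Convexity alone does not imply this [3, 20], although it does for forms in some small cases [17]. Raising the order of the Lasserre hierarchy gives finite convergence under compactness and nondegeneracy assumptions [15, 8], but the order cannot be bounded in terms of dimension and degree [8].

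A radius, however, is a threshold between feasibility and infeasibility. To find it we only have to refute infeasible systems, and a refutation may carry a sum-of-squares multiplier. The question is how large this multiplier must be. The general bound of Lombardi, Perrucci and Roy [16] is a tower of five exponentials. For convex forms of degree $d$, Reznick's theorem [19] and John's ellipsoid give degree $O(n^{d/2+1})$. That argument does not cover non-homogeneous convex polynomials, whose sublevel sets change shape with the level. Linear lower bounds are known for quartics that are not required to be convex [4].

This paper determines the order for each fixed degree.

- A multiplier of degree $O(n)$ always exists, with no compactness or nondegeneracy assumption (Theorem 3.1). The result also covers nonnegative polynomials that have a zero and are quasiconvex up to a fixed factor, such as forms comparable to a power of an arbitrary norm.
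- This yields an exact formula for the radius under affine and nonnegative non-affine uncertainty, for compact spectrahedral uncertainty sets containing a ball of affine perturbations (Theorem 4.1).
- Some convex quartics need multipliers of degree $\Omega(n)$. Below that order the formula can miss the radius by an arbitrarily large factor (Theorem 4.2).

Our proof uses complex analysis, which was applied to Hermitian sums of squares in [7, 24]. Its division step follows Skoda [23] and Ohsawa [18], but works with arbitrary norms and so avoids the loss in John's theorem. The choice of an extremal multiplier is related to the reweighting of pseudo-distributions in [1].

Section 2 reduces robust infeasibility to one convex inequality. Section 3 proves the degree bound. Section 4 derives the radius formula and shows that its order is optimal.

**Notations:** The Euclidean norm is $|\cdot|$, and $\mathbb B_n$ is its closed unit ball in $\mathbb R^n$. We write $\Sigma$ for the cone of sums of squares of real polynomials. An *SOS matrix* has the form $R(x)R(x)^T$ with $R$ a real polynomial matrix. For a complex polynomial $s$, we obtain $\bar s$ by conjugating its coefficients, so $s\bar s\in\Sigma$. The imaginary unit is $\mathrm i$, and *psh* means plurisubharmonic.

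## 2 Affine and Non-Affine Uncertainty

For $j=1,\dots,q$, let $\bar g_j,\bar g_j^1,\dots,\bar g_j^l$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, and put
$$G_j(x)=(\bar g_j^1(x),\dots,\bar g_j^l(x),x,1).$$
Let $U_j\subset\mathbb R_+^l\times\mathbb R^{n+1}$ be compact convex sets containing $\{0\}\times\delta\mathbb B_{n+1}$ for some $\delta>0$. Given $\bar\alpha_j\ge0$, the robust constraints at level $\alpha\ge0$ are
$$(RP_\alpha)\qquad \bar g_j(x)+(\bar\alpha_j+\alpha)\langle u,G_j(x)\rangle\le0\quad\forall u\in U_j,\ j=1,\dots,q.$$
We assume that $(RP_0)$ is feasible.

**Definition 2.1 (Radius of robust feasibility)** $\ \rho:=\sup\{\alpha\ge0:(RP_\alpha)\text{ is feasible}\}$.

The feasible sets decrease with $\alpha$, because $0\in U_j$. When every $U_j$ is the product of one common set with $\mathbb B_{n+1}$, this is the radius of [10].

**Lemma 2.1** *If $\alpha>\rho$, there are $\bar\lambda_j\ge0$ and $\bar u_j\in U_j$ such that the convex polynomial*
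$$P=\sum_j\bar\lambda_j\big(\bar g_j+(\bar\alpha_j+\alpha)\langle\bar u_j,G_j\rangle\big)$$
*has a positive minimum on $\mathbb R^n$.*

**Proof.** Put $h_j=\max_{u\in U_j}\langle u,G_j\rangle\ge\delta\sqrt{1+|x|^2}$ and $\varphi=\max_j(\bar g_j+(\bar\alpha_j+\alpha)h_j)$. Choose $\alpha'\in(\rho,\alpha)$. Infeasibility of $(RP_{\alpha'})$ gives $\varphi(x)\ge(\alpha-\alpha')\delta\sqrt{1+|x|^2}$. So $\varphi$ has a minimizer $x^*$, and $\varphi(x^*)>0$.

By the subdifferential formula for a maximum over a compact family, some convex combination $P$ of the constraint polynomials active at $x^*$ has $\nabla P(x^*)=0$. Hence $\min P=P(x^*)=\varphi(x^*)$. Convexity of the $U_j$ gives $P$ the stated form. $\square$

## 3 A Positivstellensatz of Linear Degree

**Definition 3.1** A nonnegative polynomial $p$ is *$\kappa$-quasiconvex*, where $\kappa\ge1$, if $p\le\kappa s$ on $\operatorname{conv}\{p\le s\}$ for every $s\ge0$.

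Nonnegative convex and quasiconvex polynomials have this property with $\kappa=1$. It also holds whenever $\Phi\le p\le\kappa\Phi$ for a convex function $\Phi\ge0$.

Fix $\kappa$ and an even $d\ge2$, and put $M=d!$ and $J=M/2$. In this section, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\kappa$. In particular, they do not depend on the dimension.

For the first two lemmas, let $p$ be $\kappa$-quasiconvex, of degree at most $d$, and zero exactly at the origin. Let $p_2,\dots,p_d$ be its homogeneous parts and $p^e$ its even part. We have $0\le p(sx)\le\kappa p(x)$ for $s\in[0,1]$. Equivalence of norms on univariate polynomials therefore gives
$$\sum_k|p_k(x)|\lesssim p(x)\le2p^e(x)\le2\sum_{k\text{ even}}|p_k(x)|.\tag{1}$$

For $t>0$, let $\|\cdot\|_t$ be the norm with unit ball $\operatorname{conv}\{p^e\le t^M\}$, and let $|\cdot|_t$ be the dual norm on real linear forms. On this ball $p\le2\kappa t^M$, and on its boundary $p^e\ge t^M$. Thus
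$$\|x\|_t\asymp\max_{k\text{ even}}\big(t^{-M}|p_k(x)|\big)^{1/k}\asymp\max_k\big(t^{-M}|p_k(x)|\big)^{1/k}.\tag{2}$$
For complex $z$, put $\|z\|_t=\max\{|\ell(z)|:|\ell|_t\le1\}$. Polarization gives, for complex $z,z'$,
$$|p_k(z)-p_k(z')|\lesssim t^M\|z-z'\|_t\,(\|z\|_t+\|z'\|_t)^{k-1}.\tag{3}$$

To treat all scales $t$ at once, we define, for $1\le j\le J$,
$$A_j=\{\ell:|\ell|_t\le t^j\text{ for all }t>0\},\qquad \nu_j(z)=\max_{\ell\in A_j}|\ell(z)|.$$
The next lemma is a global counterpart of Schulz's weighted coordinates [22].

**Lemma 3.1** *If $|\ell|_t\le1$, then $\ell=\sum_{k\text{ even}}t^{-M/k}\ell_k$ with $\ell_k\in O(1)A_{M/k}$. Consequently,*
$$\|z\|_t\asymp\max_{k\text{ even}}t^{-M/k}\nu_{M/k}(z)\asymp\max_jt^{-j}\nu_j(z).\tag{4}$$

**Proof.** Replacing $p$ by $t^{-M}p$, we may take $t=1$. We claim that for each even $k\in[0,d]$ we can write $\ell=\ell_k^-+\ell_k^+$, with $\ell_0^-=\ell_d^+=0$ and otherwise
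$$|\ell_k^-|_s\lesssim s^{M/k}\quad(s\le1),\qquad|\ell_k^+|_s\lesssim s^{M/(k+2)}\quad(s\ge1).$$
The forms $\ell_k=\ell_k^--\ell_{k-2}^-=\ell_{k-2}^+-\ell_k^+$ then prove the lemma.

For $k=0$ and $k=d$ the claim follows from (2). For other $k$ and $i\in\mathbb Z$, put
$$w_i=\min\{2^{iM/k},2^{iM/(k+2)}\},\qquad[x]_i=w_i\|x\|_{2^i}.$$
Take a finitely supported sequence $(x_i)$ of vectors. Let $X=\max_i[x_i]_i$ and $Y=\sum_i[x_i-x_{i-1}]_i$. For even $r$ put $\gamma_{r,i}=w_i^r2^{-iM}$. By (2) and (3),
$$\gamma_{r,i}|p_r(x_i)-p_r(x_{i-1})|\lesssim X^{r-1}[x_i-x_{i-1}]_i.$$
The sequence $\gamma_{r,i}$ is nonincreasing in $i$ if $r\le k$, and nondecreasing if $r\ge k+2$. Telescoping from the left in the first case and from the right in the second gives $\gamma_{r,i}|p_r(x_i)|\lesssim X^{r-1}Y$. By (2), $[x_i]_i\asymp\max_{r\text{ even}}(\gamma_{r,i}|p_r(x_i)|)^{1/r}$. Hence $X\lesssim Y$.

In particular $|\ell(x_0)|\lesssim Y$. The Hahn–Banach theorem gives forms $\xi_i$ with $|\xi_i|_{2^i}\lesssim w_i$ and $\ell(x_0)=\sum_i\xi_i(x_i-x_{i-1})$ for all such sequences. So $\xi_i=\xi_{i+1}$ for $i\ne0$, and $\xi_0-\xi_1=\ell$. Take $\ell_k^-=\xi_0$ and $\ell_k^+=-\xi_1$. $\square$

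The *scale* of a complex point $z\ne0$ is $t(z)=\max_j\nu_j(z)^{1/j}$. By (4), $\|z\|_{t(z)}\asymp1$. We now find the phase of $p$ at points that look real after a weighted rotation.

**Lemma 3.2** *Let $t=t(z)$, $\theta\in\mathbb R$ and $0<\varepsilon\le\varepsilon_0(d,\kappa)$. Suppose that*
$$|\operatorname{Im}(e^{-\mathrm ij\theta}\ell(z))|\le\varepsilon t^j\quad\text{for all }j\text{ and }\ell\in A_j.$$
*Then $|e^{-\mathrm iM\theta}p(z)-\gamma|\lesssim\varepsilon^{1/M}t^M$ for some positive number $\gamma\asymp t^M$.*

**Proof.** Again we may take $t=1$. Suppose first that $|\sin\theta|\le\sqrt\varepsilon$. As $M$ is even, we may assume $|\theta|\lesssim\sqrt\varepsilon$. Then (4) gives $\|\operatorname{Im}z\|_1\lesssim\sqrt\varepsilon$, and $\gamma=p(\operatorname{Re}z)$ works by (1)–(3).

Now let $|\sin\theta|>\sqrt\varepsilon$. If $\ell\in A_j\cap A_{j+1}$, then $\ell(z)$ is within $\varepsilon$ of two lines meeting at angle $\theta$, so $|\ell(z)|\lesssim\sqrt\varepsilon$.

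Norm the space $\bigoplus_j\operatorname{span}A_j$ by the sum of the gauges of the $A_j$. The map $\pi(\ell_1,\dots,\ell_J)=\sum_j\ell_j$ is onto the space of linear forms, by Lemma 3.1. For an element of $\ker\pi$ of norm at most one, put
$$\eta_j=\ell_1+\dots+\ell_j=-(\ell_{j+1}+\dots+\ell_J).$$
Then $|\eta_j|_s\le s^j$ for $s\ge1$, and $|\eta_j|_s\le s^{j+1}$ for $s\le1$. So $\eta_j\in A_j\cap A_{j+1}$ for $1\le j<J$, while $\eta_0=\eta_J=0$. Therefore $|\ell_j(z)|\lesssim\sqrt\varepsilon$.

The functional $\operatorname{Re}(e^{-\mathrm ij\theta}\ell_j(z))$ thus has norm $O(\sqrt\varepsilon)$ on $\ker\pi$. Subtract from it a Hahn–Banach extension of this restriction. The difference factors through $\pi$, so it is evaluation at a real vector $y_j$. For $\ell\in A_{j'}$ we get
$$\ell(y_j)=\delta_{jj'}e^{-\mathrm ij\theta}\ell(z)+O(\sqrt\varepsilon).$$

Put $y(\zeta)=\sum_j\zeta^jy_j$ and $R=\varepsilon^{-1/M}$, so that $\sqrt\varepsilon R^J=1$. By (4),
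$$\|y(\zeta)\|_{|\zeta|}\lesssim1\quad(R^{-1}\le|\zeta|\le R),\qquad\|y(e^{\mathrm i\theta})-z\|_1\lesssim\sqrt\varepsilon,\qquad\|y(1)\|_1\asymp1.$$
By (3), the Laurent polynomial $\zeta^{-M}p(y(\zeta))$ is $O(1)$ on this annulus. Cauchy's estimates show that its nonconstant coefficients are $O(1/R)$. Comparing $\zeta=e^{\mathrm i\theta}$ with $\zeta=1$ gives
$$e^{-\mathrm iM\theta}p(z)=p(y(1))+O(1/R).$$
As $y(1)$ is real, $p(y(1))\asymp1$. $\square$

For a positive integer $E$, let $\mathcal M_E=\{\mu\in\mathbb Z_{\ge0}^J:\sum_jj\mu_j=E\}$.

**Lemma 3.3** *There is a multiple $E=E(d)$ of $M!$ with the following property. For each $\varepsilon>0$ there is $\eta>0$ such that, if $\lambda\in\mathbb C^J$ satisfies*
$$\max_j|\lambda_j|=1,\qquad|\operatorname{Im}(\lambda^\mu\overline{\lambda^{\mu'}})|\le\eta\quad(\mu,\mu'\in\mathcal M_E),$$
*then some $\theta\in\mathbb R$ has $|\operatorname{Im}(e^{-\mathrm ij\theta}\lambda_j)|\le\varepsilon$ for all $j$.*

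**Proof.** For each $S\subset\{1,\dots,J\}$, choose a basis of the lattice $\{v\in\mathbb Z^S:\sum_jjv_j=0\}$. Choose $E$ divisible by $M!$ and by $w(v)=\sum_jjv_j^+$ for every basis vector $v$. Then $\mu=(E/w(v))v^+$ and $\mu-v$ belong to $\mathcal M_E$ and are supported in $S$.

By compactness it suffices to treat $\eta=\varepsilon=0$. Let $S$ be the support of $\lambda$. The homomorphism $v\mapsto\sum_jv_j\arg\lambda_j$ from $\mathbb Z^S$ to $\mathbb R/\pi\mathbb Z$ vanishes on the lattice. So it equals $v\mapsto\theta\sum_jjv_j$ for some $\theta$. $\square$

A *weight* is a continuous function $\omega:\mathbb C^n\to[0,\infty)$ of polynomial growth, not identically zero, with $\log\omega$ psh. Let $H(\omega)$ be the space of entire functions with
$$\|s\|_\omega^2=\int_{\mathbb C^n}|s|^2\omega^{-2}<\infty.$$
If $\omega\le\text{const}\cdot(1+|z|)^D$, these functions are polynomials of degree at most $D$.

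We use Hörmander's estimate [13] in the form given in [6, Appendix]. Let $\varphi$ be psh on $\mathbb C^N$, and let $\psi$ be a $\bar\partial$-closed $(0,1)$-form with $L^2_{\rm loc}$ coefficients. Suppose that $\mathrm i\bar\psi\wedge\psi\le\Theta\,\mathrm i\partial\bar\partial\varphi$, with $\Theta\ge0$ locally bounded. Then $\bar\partial w=\psi$ has a solution with $\int|w|^2e^{-\varphi}\le\int\Theta e^{-\varphi}$.

In the next two lemmas $C$ denotes absolute constants, $K\ge m$ are positive integers, and $\Gamma=(2+K/m)^{Cm}$.

**Lemma 3.4** *Let $g:\mathbb C^n\to\mathbb C^m$ be a nonzero polynomial map, let $\|\cdot\|$ be any norm on $\mathbb C^m$, and put $N=\|g\|$. If $\omega$ is a weight and $\|s\|_{\omega N^{K+m}}\le1$, then*
$$s\in\Gamma\operatorname{conv}\{(c\circ g)^Kh:\ \|c\|_*\le1,\ \|h\|_{\omega N^m}\le1\},$$
*where $c$ ranges over linear forms on $\mathbb C^m$.*

**Proof.** *Extension.* Normalize Lebesgue measure on $\mathbb C^m$ so that the unit ball $\mathbf B$ of $\|\cdot\|$ has volume one. By John's theorem, we may assume $|v|\le\|v\|\le\sqrt m|v|$. For $(z,\tau,v)\in\mathbb C^n\times\mathbb C\times\mathbb C^m$, put $u=v+\tau g(z)$ and
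$$\varphi=2\log\omega(z)+2\|u\|+2m\log\|v\|+\log(1+|v|^2).$$
This function is psh.

Let $\chi(v)$ equal $1$ for $\|v\|\le m$ and $0$ for $\|v\|\ge2m$, and be affine in $\|v\|$ in between. Put $f=\tau^{K+m-1}s(z)$ and $\psi=f\bar\partial\chi$. The last term of $\varphi$ lets us take $\Theta=25m^4|f|^2$ on $m\le\|v\|\le2m$, and $\Theta=0$ elsewhere. Since $\|u\|\ge|\tau|N-2m$ on the support of $\chi$, integrating in $v$, $\tau$ and $z$ gives
$$\int\Theta e^{-\varphi}\le C^mI,\qquad I=\int_0^\infty r^{2K+2m-1}e^{-2r}\,dr.$$

Hörmander's solution $w$ is holomorphic near $v=0$. It vanishes on $v=0$, because $\|v\|^{-2m}$ is not locally integrable. So $F=\chi f-w$ is entire and equals $f$ on $v=0$. Estimate $\chi f$ in the same way, pass to the variables $(z,\tau,u)$, and use $\|v\|\le\|u\|+|\tau|N$. This gives
$$\int|F|^2\omega^{-2}e^{-2\|u\|}(m+\|u\|+|\tau|N)^{-2m-2}\le C^mI.\tag{5}$$

*Expansion.* The measure in (5) is invariant under separate rotations of $\tau$ and $u$. So (5) holds for each part of $F$ that is homogeneous in $\tau$ and in $u$. For $A>0$, the integral
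$$\int_{\mathbb C}|\tau|^{2i}(A+|\tau|N)^{-2m-2}$$
diverges if $i\ge m$, and is at least $C^{-m}N^{-2i-2}A^{2i-2m}$ if $i<m$. Comparing coefficients of $\tau^{K+m-1}$ in $F(z,\tau,\tau g(z))=f$, we obtain
$$s(z)=\sum_{i=0}^{m-1}F_i(z,g(z)),\tag{6}$$
where $F_i(z,u)$ is homogeneous in $u$ of degree $k=K+m-1-i$, and
$$\int\|F_i(\cdot,u)\|^2_{\omega N^{i+1}}\,e^{-2\|u\|}(m+\|u\|)^{2i-2m}\,du\le C^mI.$$

In polar coordinates, the radial integral here is at least
$$4^{-m}\int_m^\infty r^{2K+2m-3}e^{-2r}\,dr\ge C^{-m}I/(K+m)^2.$$
Hence $\int_{\mathbf B}\|F_i(\cdot,u)\|^2_{\omega N^{i+1}}du\le C^m(K+m)^2$. For $y\in\mathbf B$, apply the mean value inequality on $y+\delta\mathbf B\subset(1+\delta)\mathbf B$ with $\delta=m/(K+m)$. It costs a factor $\delta^{-2m}(1+\delta)^{2k+2m}$, so
$$\sup_{y\in\mathbf B}\|F_i(\cdot,y)\|_{\omega N^{i+1}}\le(2+K/m)^{Cm}.\tag{7}$$

*Decomposition into powers.* We use the Cauchy–Fantappiè formula. There are a probability measure $\mu$ on $\mathbf B$ and linear forms $c_y$ with $\|c_y\|_*\le1+1/k$ such that every form $G$ of degree $k$ satisfies
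$$G(u)=\binom{k+m-1}{k}\int G(y)c_y(u)^k\,d\mu(y).\tag{8}$$

To verify it, choose a norm between $\|\cdot\|$ and $(1+1/k)\|\cdot\|$ whose square $\Phi$ is smooth and strictly psh away from $0$. Put $c_y=\partial\Phi(y)$. Then $c_y(y)=\Phi(y)$ and $|c_y(u)|^2\le\Phi(y)\Phi(u)$. Let $\mu_0$ be the probability measure proportional to $e^{-\Phi}\det(\partial\bar\partial\Phi)$. It is a constant multiple of
$$e^{-c_y(y)}\,dy_1\wedge\dots\wedge dy_m\wedge dc_1\wedge\dots\wedge dc_m,$$
where the $c_j$ are the coordinates of $c_y$. Stokes' theorem therefore gives $\int R\,c_y(u)^{j+1}d\mu_0=\int(\partial_uR)\,c_y(u)^jd\mu_0$ for every polynomial $R(y)$. Thus $\int G\,c_y(u)^kd\mu_0=k!\,G(u)$. Radial integration, with $\int\Phi^kd\mu_0=(k+m-1)!/(m-1)!$, gives (8).

Finally, apply (8) to each term of (6), and let $h$ be a multiple of $F_i(\cdot,y)(c_y\circ g)^{m-1-i}$. By (7), all the constants are absorbed in $\Gamma$. $\square$

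A *block* is a nonzero compact symmetric convex set $B$ of real polynomials whose span has dimension at most $m$. For $0\le\varepsilon\le1$ it defines the weights
$$N(z)=\max_{a\in B}|a(z)|,\qquad N^{[\varepsilon]}(z)=\max_{a,b\in B}|a(z)+\mathrm i\varepsilon b(z)|,$$
and $N\le N^{[\varepsilon]}\le2N$.

Fix a weight $\omega_0$, and let $V$ be the real span of $\{s\bar s:s\in H(\omega_0)\}$. Let $L$ be a linear functional on $V$ that is nonnegative on these generators. Then $L(s\bar s')$, extended by complex linearity, is a positive semidefinite Hermitian form on $H(\omega_0)$. Denote its seminorm by $\|\cdot\|_L$. For weights $\omega$ bounded by a multiple of $\omega_0$, put
$$\Lambda(\omega)=\sup\{\|s\|_L:\|s\|_\omega\le1\}.$$
This quantity is nondecreasing in $\omega$.

**Lemma 3.5** *Let $K\ge2$ be a power of two, and let $\omega$ be a weight with $\omega N^{K+m}$ bounded by a multiple of $\omega_0$. There are $a\in B$ and $h$ with $\|h\|_{\omega N^m}\le1$ such that*
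$$\Lambda\big(\omega(N^{[\varepsilon]})^{K+m}\big)\le\Gamma(1+\varepsilon^2)^{K/2}\|a^Kh\|_L\le\Gamma(1+\varepsilon^2)^{K/2}\Lambda(\omega N^{K+m}).$$

**Proof.** Write $B=\{\langle\xi,g\rangle:\xi\in Z\}$, with $Z$ a symmetric convex body in $\mathbb R^m$. Apply Lemma 3.4 to the norm whose dual ball is the absolutely convex hull of $Z+\mathrm i\varepsilon Z$. Expand the powers, and absorb $2^m$ in $\Gamma$. It then suffices to bound $\|c_1\cdots c_Kh\|_L$, where $c_i\in B+\mathrm i\varepsilon B$ and $\|h\|_{\omega N^m}\le1$.

If $X$ and $Y$ are products of $K/2$ such factors, the Cauchy–Schwarz inequality gives
$$\|XYh\|_L^2\le\|X\bar Xh\|_L\|Y\bar Yh\|_L=\|X^2h\|_L\|Y^2h\|_L.$$
Iterating, we get $\|c_1\cdots c_Kh\|_L\le\max_i\|c_i^Kh\|_L$. Applying this also to products of elements of $B$, we find
$$\|(a+\mathrm i\varepsilon b)^Kh\|_L=\|(a^2+\varepsilon^2b^2)^{K/2}h\|_L\le(1+\varepsilon^2)^{K/2}\max_{a'\in B}\|a'^Kh\|_L.$$
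This proves the first inequality. The second follows from $|a|\le N$. $\square$

Enlarging $N$ to $N^{[\varepsilon]}$ thus costs only order $\varepsilon^2$ per factor, while at points far from real it gains order $\varepsilon$. This difference drives the main proof.

**Theorem 3.1 (Positivstellensatz of linear degree)** *There is a constant $C(d,\kappa)$ with the following property. Let $p$ be a nonnegative $\kappa$-quasiconvex polynomial on $\mathbb R^n$, of degree at most $d$, that has a real zero. Then:*

*(i) $W(1+p)=1+\sigma$ for some $W,\sigma\in\Sigma$ of degree at most $C(d,\kappa)n$;*

*(ii) $W'p\in\Sigma$ for some nonzero $W'\in\Sigma$ of degree at most $C(d,\kappa)n$.*

**Proof.** To deduce (ii) from (i), apply (i) to $p/\delta$, normalize the multiplier, and let $\delta\to0$. The cone of sums of squares of bounded degree is closed.

For (i), move a zero of $p$ to the origin. The zero set is convex and is a union of lines through the origin, so it is a subspace. On each line parallel to it, $p$ is bounded and hence constant. Removing these directions, we may assume that $p$ vanishes only at $0$.

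Put $P=1+p$. We apply Lemmas 3.1 and 3.2 to the $(\kappa+1)$-quasiconvex polynomial $x_0^2+p(x)$ at the points $(1,z)$, $z\in\mathbb C^n$. Their scale $t=t(1,z)$ is at least $1$, since $x_0\in A_J$.

Take $E$ from Lemma 3.3, and put $m=n+1+|\mathcal M_E|\lesssim n$. Define the blocks
$$B_j=\{\ell(1,\cdot)+b:\ell\in A_j,\ b\in[-1,1]\},\qquad1\le j\le J,$$
with weights $N_j$, and put $\Psi=\max_jN_j^{1/j}$. Then
$$\max\{1,\nu_j(1,z)\}\le N_j\le2t^j,\qquad\Psi\asymp t,\qquad|P|\lesssim t^M.$$

Given nonzero $a_j\in B_j$, define a further block $B_0=\operatorname{conv}\{\pm a^\mu:\mu\in\mathcal M_E\}$. Its weight is $N_0=\max_j|a_j|^{E/j}$. Also put
$$\beta=\prod_{j=1}^J\frac{|a_j|}{N_j},\qquad Q=\sum_{k\text{ even}}a_{M/k}^{\,k(2E/M-1)}\in\Sigma.$$
We have
$$\beta^E\Psi^E\le N_0\le\Psi^E.\tag{9}$$
Call a block *$\eta$-thin at $z$* if $|\operatorname{Im}(b(z)\overline{b'(z)})|\le2\eta N(z)^2$ for all its elements $b,b'$.

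*Step 1: a test polynomial.* We claim that there are constants $\eta,\xi\in(0,1)$, $\gamma>0$ and $C_1\ge4$, depending only on $d$ and $\kappa$, with the following property. For all such $a_j$ and all $c\in B_0$, the polynomial
$$T=(1+\xi)c^2-\gamma PQ$$
satisfies $|T|\le C_1\Psi^{2E}$ everywhere, and
$$|T(z)|\le N_0(z)^2\quad\text{if }\beta(z)\ge\tfrac12\text{ and }B_0,\dots,B_J\text{ are }\eta\text{-thin at }z.\tag{10}$$

The first bound is immediate once $\xi$ and $\gamma$ are fixed. For (10), let $o(1)$ denote quantities that tend to zero with $\eta$, uniformly in all other data. Put $\tau=N_0(z)^{1/E}\asymp t$. Lemma 3.3, applied to $\lambda_j=a_j(z)/\tau^j$, gives $\theta$ with $\operatorname{Im}(e^{-\mathrm ij\theta}a_j(z))=o(1)t^j$.

For $b\in B_j$, the ratio $b(z)/a_j(z)$ has modulus at most $2$ and imaginary part at most $8\eta$ in absolute value. Hence $\operatorname{Im}(e^{-\mathrm ij\theta}b(z))=o(1)t^j$. By Lemma 3.2, $e^{-\mathrm iM\theta}P(z)/t^M$ is within $o(1)$ of a positive number $\asymp1$.

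The same holds for $e^{-\mathrm i(2E-M)\theta}Q(z)/t^{2E-M}$. Indeed, the exponents in $Q$ are even, and (4) gives $|a_{M/k}(z)|\gtrsim t^{M/k}$ for some even $k$. So $e^{-2\mathrm iE\theta}PQ/N_0^2$ is within $o(1)$ of a fixed interval $[c_1,c_2]\subset(0,\infty)$. Also, $e^{-2\mathrm iE\theta}c^2/N_0^2$ is within $o(1)$ of $[0,1]$.

Take $\gamma=1/(2c_2)$ and $\xi=\gamma c_1/2$. Then $e^{-2\mathrm iE\theta}T/N_0^2$ is within $o(1)$ of $[-\frac12,1-\xi]$. This proves (10) for small $\eta$.

*Step 2: separation.* Let $K_0\ge m$ and $K$ be powers of two with $8E\le K/K_0<16E$. At the end we will choose $K\asymp m$. Put
$$\Omega=\prod_{j=1}^JN_j^{K+m},\qquad\omega_0=\Omega\,\Psi^{E(K_0+m)}.$$
Elements of $H(\omega_0)$ have degree at most $D_0=J(K+m)+E(K_0+m)$. By (4), $\prod_{j\ge1}N_j$ grows at least linearly, so $1\in H(\omega_0)$ and $1\in V$.

Consider the convex cone
$$V\cap\{\sigma-WP:\ \sigma,W\in\Sigma\text{ of degree at most }4D_0\}.$$
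If it is all of $V$, it contains $-1$ and (i) follows. Otherwise some nonzero functional $L$ on $V$ is nonnegative on it. Then $\Lambda_0:=\Lambda(\omega_0)>0$, and we derive a contradiction.

*Step 3: an extremal polynomial.* Apply Lemma 3.5 with $\varepsilon=0$ to $B_1,\dots,B_J$ in turn. Each application replaces $N_j^K$ in the weight by some $|a_j|^K$, and $a_j\ne0$ because $\Lambda_0>0$. Using (9) and $E(K_0+m)\le K/2$, we get
$$\Lambda_0\le\Gamma^J\Lambda(\beta^K\omega_0)\le\Gamma^J\Lambda\big(\Omega\beta^{K/2}N_0^{K_0+m}\big).$$
Here $\Omega\beta^{K/2}=\prod_{j\ge1}N_j^{K/2+m}|a_j|^{K/2}$ is a weight. One more application, to $B_0$ with exponent $K_0$, gives $c\in B_0$ and $h$ with
$$\|h\|_{\Omega\beta^{K/2}N_0^m}\le1,\qquad\|c^{K_0}h\|_L\ge\Gamma^{-J-1}\Lambda_0.\tag{11}$$

*Step 4: inserting the test polynomial.* For $0<\varepsilon\le1$ put
$$r=\left\lfloor\frac{K_0\log(1+\varepsilon\eta)}{\log C_1}\right\rfloor\le\frac{K_0}2,\qquad s=T^rc^{K_0-2r}h,$$
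$$\omega_\varepsilon=(N_0^{[\varepsilon]})^{K_0+m}\prod_{j=1}^J(N_j^{[\varepsilon]})^{K+m}.$$
We claim that $\|s\|_{\omega_\varepsilon}\le1$. By (11), it suffices to show that, wherever $\beta>0$,
$$\big(|T|/N_0^2\big)^r\beta^{K/2}\le\prod_{j=0}^J\big(N_j^{[\varepsilon]}/N_j\big)^{K_0}.\tag{12}$$
The right side is at least $1$. By (9), the left side is at most $C_1^r\beta^{K/2-2Er}\le(1+\varepsilon\eta)^{K_0}\beta^{K/4}$. This proves (12) if $\beta\le\frac12$, or if $N_j^{[\varepsilon]}\ge(1+\varepsilon\eta)N_j$ for some $j$.

In the remaining case, take in each block an element $b_0$ with $|b_0(z)|=N(z)$. For any other element $b$, considering $b_0\pm\mathrm i\varepsilon b$ gives $|\operatorname{Im}(b(z)/b_0(z))|\le\eta$. So all blocks are $\eta$-thin at $z$, and (10) proves (12).

Applying Lemma 3.5 to each of the $J+1$ blocks, and then (9), yields
$$\|s\|_L\le\Lambda(\omega_\varepsilon)\le\Gamma^{J+1}(1+\varepsilon^2)^{(J+1)K/2}\Lambda_0.\tag{13}$$

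*Step 5: the contradiction.* By the binomial theorem, $T^{2r}-((1+\xi)c^2)^{2r}\in\Sigma-P\Sigma$. Therefore
$$s\bar s-(1+\xi)^{2r}c^{2K_0}h\bar h$$
lies in the cone of Step 2: it belongs to $V$, and its terms have degree at most $2EK_0+2D_0\le4D_0$. Hence $\|s\|_L\ge(1+\xi)^r\|c^{K_0}h\|_L$. With (11) and (13), this gives
$$r\log(1+\xi)\le\tfrac12(J+1)\varepsilon^2K+(2J+2)Cm\log(2+K/m).$$
The left side is at least $c_3\varepsilon K-1$, where $c_3=c_3(d,\kappa)>0$. First fix $\varepsilon$ with $(J+1)\varepsilon\le c_3$. The inequality then fails once $K/m$ exceeds a constant depending only on $d$ and $\kappa$. For the least admissible $K$ with this property, $D_0\lesssim n$. $\square$

## 4 Exact Radius Formulas and Their Optimal Order

We return to the setting of Section 2 and suppose that the uncertainty sets are spectrahedra,
$$U_j=\Big\{u:\ \mathsf A_j^0+\sum_iu^i\mathsf A_j^i\succeq0\Big\}.$$
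This allows polytopes, ellipsoids, and their intersections and products.

A *certificate of order $D$ at level $\alpha$* consists of polynomials $\lambda_j\in\Sigma$ and polynomial vectors $u_j$, all of degree at most $D$, such that
$$\lambda_j\mathsf A_j^0+\sum_iu_j^i\mathsf A_j^i\ \text{ is an SOS matrix for each }j,$$
$$\sum_j\big(\lambda_j\bar g_j+(\bar\alpha_j+\alpha)\langle u_j,G_j\rangle\big)-1\in\Sigma.\tag{14}$$
For fixed $\alpha$ this is a semidefinite feasibility problem, and its data are affine in $\alpha$. Put
$$\rho_D=\inf\{\alpha\ge0:\text{a certificate of order }D\text{ exists at level }\alpha\}.$$
Write $C_d=C(d,1)$, rounding $d$ up to an even number if necessary.

**Theorem 4.1 (Exact formula for the radius)** *Under the assumptions of Section 2, with spectrahedral $U_j$, we have $\rho\le\rho_D$ for every $D$, and*
$$\rho=\rho_D\quad\text{for every }D\ge C_dn.$$
*The constant $C_d$ depends only on the degree bound $d$.*

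**Proof.** Take a certificate at level $\alpha$. For every $x$ we have $u_j(x)\in\lambda_j(x)U_j$; when $\lambda_j(x)=0$ this follows from the compactness of $U_j$. At a feasible point of $(RP_\alpha)$, the polynomial in (14) would therefore be at most $-1$. So $(RP_\alpha)$ is infeasible and $\alpha\ge\rho$.

Conversely, let $\alpha>\rho$ and take $P$ from Lemma 2.1. Theorem 3.1, applied to $P/\min P-1$, gives $W\in\Sigma$ of degree at most $C_dn$ with $WP-1\in\Sigma$. Then $\lambda_j=\bar\lambda_jW$ and $u_j=\bar\lambda_jW\bar u_j$ form a certificate. $\square$

The same argument applies to programs without uncertainty, and it needs no constraint qualification.

**Corollary 4.1 (Convex polynomial systems)** *Let $g_1,\dots,g_q$ be convex polynomials on $\mathbb R^n$ of degree at most $d$. The system $g_j\le0$, $j=1,\dots,q$, is infeasible if and only if $\sum_j\sigma_jg_j-1\in\Sigma$ for some $\sigma_j\in\Sigma$ of degree at most $C_dn$. Moreover, every nonnegative convex polynomial $g$ of degree at most $d$ has a nonzero $W\in\Sigma$ of degree at most $C_dn$ with $Wg\in\Sigma$.*

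**Proof.** A feasible convex polynomial program that is bounded below attains its minimum [2]. So, if the system is infeasible, $\max_jg_j$ has a positive minimum. As in Lemma 2.1, so does a convex combination of the $g_j$, and Theorem 3.1(i) applies. The converse is immediate. For the last assertion, use (i) if $\min g>0$ and (ii) if $\min g=0$. $\square$

**Example 4.1** Let $f$ be a convex quartic form that is not a sum of squares [20]. Take the single constraint $\bar g=f-1$, with $l=0$, $U=\mathbb B_{n+1}$ and $\bar\alpha=0$. The robust constraint is $f(x)-1+\alpha\sqrt{1+|x|^2}\le0$, so $\rho=1$. No affine perturbation of $\bar g$ is a sum of squares, since its leading form is $f$. Hence the program in [10, Theorem 3.1] is infeasible, whereas Theorem 4.1 gives $\rho_D=1$ for $D\ge C_4n$.

To show that linear order is necessary, we use the lower bound of Grigoriev [12] and Schoenebeck [21]; see also [14, Theorem 1.2 and Remark 1.3]. Fix an integer $\Delta$. Choose $m=\Delta n$ independent uniform triples $S_e\subset\{1,\dots,n\}$ and independent uniform signs $b_e$. There is $c_0=c_0(\Delta)>0$ such that the following holds for large $n$ with probability at least $0.9$. Some linear functional $L$ on polynomials of degree at most $c_0n$ has $L(1)=1$, is nonnegative on squares, and vanishes on all multiples of the polynomials $y_i^2-1$ and $b_e\prod_{i\in S_e}y_i-1$.

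**Lemma 4.1** *There is $c_0>0$ such that, for all large $n$, there exist a convex quartic $f$ on $\mathbb R^n$ with $\min f=f(0)=0$ and a linear functional $L$ on polynomials of degree at most $c_0n$ satisfying, whenever the degrees permit,*
$$L(1)=1,\qquad L(s^2)\ge0,\qquad L(x_i^2s)=\tfrac1nL(s),\qquad L(fs)=-\tfrac12L(s).$$

**Proof.** Write $|y|_e^2=\sum_{i\in S_e}y_i^2$ and define
$$F_2=\Delta|y|^2+\sum_e|y|_e^2,\qquad F_3=\sum_eb_e\prod_{i\in S_e}y_i,\qquad F_4=\sum_e|y|_e^4.$$
Under $L$, these act as the constants $4m$, $m$ and $9m$. Put $y=\sqrt n\,x$ and
$$f=\frac1m\Big(\frac{F_2}{16}-F_3+\frac{F_4}{36}\Big).$$
Then $f$ acts as $-\frac12$, and $f$ and its gradient vanish at $0$. It remains to prove convexity.

We have $\nabla^2F_4(y)[v,v]\ge4\sum_e|y|_e^2|v|_e^2$. The form $\nabla^2F_3(y)[v,v]$ is the sum of the terms $2b_ey_kv_iv_j$, where $k\in S_e=\{i,j,k\}$. The terms with $|y_k|>9$ are dominated by $\nabla^2F_4/36$. So it suffices to show that
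$$|\nabla^2F_3(w)[v,v]|\le\tfrac1{72}\Big(m+\sum_e|v|_e^2\Big)\quad\text{whenever }\|w\|_\infty\le1,\ |v|^2=n.\tag{15}$$
We separate large and small coordinates, in the spirit of [9].

Fix a small $\epsilon>0$, and put $a=30\epsilon^2\Delta$. For large $\Delta$ and $n$, each of the following properties holds with probability at least $0.9$.

(a) $|\nabla^2F_3(w)[v,v']|\le15\sqrt{mn}$ for all $w,v,v'\in[-1,1]^n$. Indeed, Hoeffding's inequality bounds the failure probability by $2\exp(-225n/72)$ at each of the $8^n$ triples of sign vectors.

(b) Every set of $s\le\epsilon^2n$ indices meets at most $as$ triples in two or more points. A given triple does so with probability at most $3(s/n)^2$. The Chernoff and union bounds give a failure probability of at most
$$\sum_{1\le s\le\epsilon^2n}\Big(\frac{3n}s\Big)^s\Big(\frac s{3\epsilon^2n}\Big)^{as}\le\sum_{s\ge1}\big(3^{1-a}\epsilon^{-2}\big)^s.$$

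Fix an instance for which (a) and (b) hold and $L$ exists. We split the terms in (15) into three groups.

The terms with $|v_i|,|v_j|\le\epsilon^{-2}$ contribute at most $15\epsilon^{-4}m/\sqrt\Delta$, by (a). Those with one modulus above $\epsilon^{-2}$ and the other at most $\epsilon^{-1}$ contribute at most $6\epsilon\sum_e|v|_e^2$.

The remaining terms are edges of a multigraph on $\{i:|v_i|>\epsilon^{-1}\}$, a set of size at most $\epsilon^2n$. By (b), every subgraph has a vertex of degree at most $6a$. So the edges can be oriented with all out-degrees at most $6a$. Use $2|v_iv_j|\le v_i^2/\epsilon+\epsilon v_j^2$ on each edge $i\to j$. This bounds the last contribution by $180\epsilon m+3\epsilon\sum_e|v|_e^2$.

Taking $\epsilon$ small and then $\Delta$ large proves (15). $\square$

**Theorem 4.2 (Linear order is necessary)** *There is $c>0$ such that, for all large $n$, the convex quartic $f$ of Lemma 4.1 has the following properties.*

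*(i) If $W\in\Sigma$ is nonzero and of degree at most $cn$, then neither $Wf$ nor $W(1+4f)$ is a sum of squares.*

*(ii) Let $\gamma>0$. Take the single constraint $\bar g=f-\gamma$, with $l=0$, $\bar\alpha=0$, and $U=\mathbb B_{n+1}$ described by $\begin{pmatrix}I&u\\u^T&1\end{pmatrix}\succeq0$. Then $\rho=\gamma$, but $\rho_D\ge\frac13$ for all $D\le cn$.*

**Proof.** Take $c=c_0/2$.

(i) We use a translation argument from [4]. Suppose that $Wf\in\Sigma$, and put $W_y=W(\cdot+y)$. For $|\mu|\le4$, applying $L$ to $(1\pm x^\mu)^2W_y$ gives $|L(x^\mu W_y)|\le L(W_y)$. So, for all small $y$,
$$0\le L\big(W_y\,f(\cdot+y)\big)\le-\tfrac14L(W_y)\le0.$$
The polynomial $y\mapsto L(W_y)$ therefore vanishes identically. It has the same leading form as $W$, so $W=0$. The same proof applies to $1+4f$.

(ii) The robust constraint is $f(x)-\gamma+\alpha\sqrt{1+|x|^2}\le0$, so $\rho=\gamma$. Let $(\lambda,u)$ be a certificate of order $D\le cn$ at level $\alpha$. Testing its SOS matrix on the vector $(-x,-1,1)$ gives
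$$\lambda(|x|^2+2)-2\langle u,(x,1)\rangle\in\Sigma.$$
Hence $L(\langle u,(x,1)\rangle)\le\frac32L(\lambda)$. Applying $L$ to (14) yields $1\le(-\frac12+\frac32\alpha)L(\lambda)$, and so $\alpha>\frac13$. $\square$

**Remark 4.1** (i) The formula of Theorem 4.1 is a threshold over a family of semidefinite programs, and it can be evaluated by bisection on $\alpha$. For fixed $d$, their size is $2^{O(n)}$ times a polynomial in the number of constraints and the sizes of the matrices $\mathsf A_j^i$. It is not a formula of polynomial size when $n$ grows.

(ii) Theorem 4.2 concerns certificates and does not assert computational hardness. Convex polynomials can be approximately minimized over polyhedra in polynomial time [5].

**Future work:** Our constant $C_d$ comes partly from a compactness argument and has not been estimated. It would be useful to know whether it can be chosen polynomial in $d$. Another question is how closely $\rho_D$ approximates $\rho$ at sublinear order when the constraint data are normalized.
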